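# Priors with parameter independence for an arbitrary family of equivalent DAGs or staged trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massam and Wesołowski proved that local and global parameter independence for a separating family of moral DAGs with a common decomposable skeleton forces a $\mathcal P$-Dirichlet prior. We determine all priors with parameter independence for an arbitrary family of equivalent square-free staged trees. This covers all families of Markov equivalent DAGs, as well as context-specific models and models on sample spaces which are not products. No separation, density or non-degeneracy is assumed. After an explicit refinement of the trees, the stages fall into blocks. A block with one stage carries an arbitrary law. Every other block is either deterministic or Dirichlet with its own equivalent sample size. For DAGs, the blocks are read off the graph of edges whose direction varies in the family. We deduce necessary and sufficient conditions for the $\mathcal P$-Dirichlet, the hyper Dirichlet and the Dirichlet distributions to be forced.

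## 1. Introduction

A discrete statistical model can often be written as a product of conditional probability vectors in several ways. Bayesian computation with one factorization is easy when these vectors are a priori independent. Asking for this independence in several factorizations at once restricts the prior severely, and our aim is to say exactly which priors remain.

Geiger and Heckerman (1997) showed that, among priors with a positive density, two suitable complete directed acyclic graphs (DAGs) leave only the Dirichlet distribution. Rusakov and Geiger (2001) showed that local independence cannot be omitted there. Bobecka and Wesołowski (2009) removed the density assumption for two-way tables, and Sakowicz and Wesołowski (2014) studied neutrality with respect to two general partitions.

The work closest to ours is Massam and Wesołowski (2016), henceforth MW, which we cite in its arXiv version. They consider a family $\mathcal P$ of moral DAGs with a given decomposable skeleton, and call it *separating* if no vertex has the same parents in all its members. Their Theorem 6.1 concerns such a family. It states that if the conditional probability vectors are independent and non-degenerate for each DAG in $\mathcal P$, then they are all Dirichlet. Such a prior is called $\mathcal P$-Dirichlet. Under further conditions it is the hyper Dirichlet of Dawid and Lauritzen (1993). Characterizations of a similar kind have since been found for other particular models by Poudevigne (2019) and by Danielewska et al. (2023).

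Staged trees provide a common language for sequential factorizations; see Görgen and Smith (2018). Freeman and Smith (2011) justified Dirichlet priors for them, either through independent path rates or through independence in all equivalent representations of a saturated model, combined with consistency between models. Hughes, Strong and Shenvi (2022) gave a Dirichlet prior whose marginal likelihood is the same for equivalent trees.

Our main result, Theorem 5.1, describes all laws with parameter independence for *any* prescribed family of equivalent staged trees. The Dirichlet form is a conclusion, and the theorem also identifies the parameters whose law stays free. We keep two customary assumptions: cell probabilities are positive, and no path of a tree meets a stage twice.

For DAGs the answer is explicit (Theorem 5.3). It contains Theorem 6.1 of MW and shows that separation is necessary. It replaces their sufficient conditions for the hyper Dirichlet by a connectivity criterion which is necessary and sufficient. It also answers their question about a maximal $\mathcal P$-Dirichlet family.

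Like MW, we start from moments. Their proof varies one coordinate of a contingency table at a time, and a general staged tree has no such coordinates. We use instead the orthogonality of stages in the Fisher metric. Removing terms of a functional equation by differentiation is a classical device (Kagan, Linnik and Rao, 1973), and the differential criterion for sums of ridge functions which we adapt is that of Diaconis and Shahshahani (1984). The last step, from a linear predictive rule to the Dirichlet, goes back to W. E. Johnson (see Zabell, 1982).

Section 2 fixes the notation. Section 3 defines the block Dirichlet distributions and Section 4 computes their moments. Section 5 contains the characterization and its special cases, and Section 6 concludes. The proof of Theorem 5.1 is in the Appendix.

## 2. Preliminaries

### 2.1. Staged trees

Let $\mathcal I$ be a finite set of cells. An *event* is a non-empty subset of $\mathcal I$. For a table $r\in\mathbb R^{\mathcal I}$ we write $r(E)=\sum_{i\in E}r(i)$. Two events *overlap* if they intersect and neither contains the other.

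Consider a rooted tree with leaf set $\mathcal I$ in which every inner vertex has at least two children. We identify a vertex with the set of leaves below it. The tree is *staged* if its inner vertices are partitioned into *stages* such that:

- the edges leaving each vertex of a stage are labelled bijectively by one set of labels, proper to that stage;
- no path from the root to a leaf meets a stage twice (the tree is *square-free*).

We identify a label with the event formed by the cells whose path uses it. A stage $s$ is then a collection of at least two disjoint events, its *parts*, with union $E_s$. We write $s\in T$ if $s$ is a stage of the tree $T$. Stages of different trees are equal if they have the same parts.

An *$s$-event* is a non-empty union of parts of $s$. It is *proper* if it differs from $E_s$, and *intermediate* if it is proper and is not a part.

The model $\mathcal M$ of $T$ consists of the distributions

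$$p(i)=\prod_{s\in T}\ \prod_{A\in s,\ A\ni i}\theta_s(A),\qquad i\in\mathcal I,\tag{1}$$

where each $\theta_s$ is a positive probability vector on $s$. If $w$ is a vertex of $s$ and $A\in s$, then $w\cap A$ is a child of $w$ and $p(w\cap A)=\theta_s(A)p(w)$. Summing over $w$ gives $\theta_s(A)=p(A)/p(E_s)$. Thus the $\theta_s$ are smooth coordinates on $\mathcal M$, and $\theta_s$ is the same function of $p$ for every tree containing $s$.

Throughout, $\mathcal T$ is a non-empty family of *equivalent* staged trees, that is, trees with the same model $\mathcal M$. The set of all their stages is $\mathcal S$. A stage is *common* if it belongs to every tree of $\mathcal T$.

For a positive table $r$, (1) shows that $\sum_i r(i)\log p(i)$ has a unique maximizer $\hat p_r$ in $\mathcal M$. It can be computed in any of the trees, so

$$\hat p_r(A)/\hat p_r(E_s)=r(A)/r(E_s),\qquad A\in s\in\mathcal S.\tag{2}$$

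**Definition 2.1.** A random element $\mathbf p$ of $\mathcal M$ has *parameter independence for $\mathcal T$* if, for every $T\in\mathcal T$, its stage vectors $\boldsymbol\theta_s$, $s\in T$, are mutually independent. Constant vectors are allowed.

To recover DAG models, let $\mathcal I=\prod_{v\in V}\mathcal I_v$ with $|\mathcal I_v|\ge2$, and let $X_v$ be the coordinates. For $D\subset V\setminus\{v\}$ and $k\in\mathcal I_D=\prod_{w\in D}\mathcal I_w$, put

$$s(v,D,k)=\big\{\{X_D=k,\ X_v=l\}:\ l\in\mathcal I_v\big\}.\tag{3}$$

Let $\mathfrak p$ be a DAG with parent sets $\mathfrak p_v$, and let $\mathfrak q_v=\mathfrak p_v\cup\{v\}$. Reading the variables in a topological order gives a staged tree with stages $s(v,\mathfrak p_v,k)$. Markov equivalent DAGs give equivalent trees, and Definition 2.1 becomes local and global independence.

### 2.2. Orthogonality of stages

Fix $p\in\mathcal M$ and equip $\mathbb R^{\mathcal I}$ with $\langle f,g\rangle=\sum_i p(i)f(i)g(i)$. Put

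$$U_s=\operatorname{span}\{1_A:A\in s\},\qquad U_s^0=\{g\in U_s:\langle g,1\rangle=0\}.$$

The space $U_s^0$ depends on $p$. It is spanned by the vectors $g_{A,B}=1_A/p(A)-1_B/p(B)$ with $A,B\in s$. Let $\mathbb T_p$ be the space of logarithmic derivatives $\dot p/p$ of smooth curves in $\mathcal M$ at $p$.

**Lemma 2.1.** *Let $T\in\mathcal T$.*

(a) *If $s\in T$ and $g\in U_s^0$, then $p(1+\epsilon g)\in\mathcal M$ for small $\epsilon$. Along a curve in $\mathcal M$, $\dot\theta_s=0$ if and only if $\dot p/p\perp U_s^0$. The space $\mathbb T_p$ is the orthogonal sum of the $U_s^0$, $s\in T$.*

(b) *An event is a proper $s$-event for at most one $s\in T$.*

(c) *Let $F$ be a proper $t$-event, $t\in T$. Suppose that $g$ vanishes off $F$ and that $p(1+\epsilon g)\in\mathcal M$ for small $\epsilon$. Then $g\perp U_u^0$ for every $u\in T\setminus\{t\}$ with $E_u\not\subset F$.*

*Proof.* (a) Replacing $\theta_s(A)$ by $\theta_s(A)(1+\epsilon g|_A)$ in (1) gives $p(1+\epsilon g)$. These are the coordinate directions, so the $U_s^0$ span $\mathbb T_p$. The derivative of $\log(p(A)/p(B))$ is $\langle\dot p/p,g_{A,B}\rangle$, which gives the second assertion. Changing $\theta_s$ leaves the other stage vectors of $T$ fixed, so orthogonality follows.

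(b) Suppose that $F$ is proper for two stages. The path to a cell of $F$ meets both, say first at $w$ and then at $w'$. The child of $w$ on this path lies in $F$, so $w'\subset F$. But $w'$ has a child disjoint from $F$, a contradiction.

(c) Along $q=p(1+\epsilon g)$, the probabilities of cells outside $F$ are constant, and hence so is $q(F)$. For a vertex $w$ of $t$, the quantity

$$q(w\cap F)=q(w\setminus F)\,q(F)/q(E_t\setminus F)$$

is therefore constant too. A vertex $z$ which is contained in none of the sets $w\cap F$ is a disjoint union of some of these sets and of cells outside $F$. So $q(z)$ is constant.

Now choose a vertex $z\not\subset F$ of $u$. If a child of $z$ were contained in $w\cap F$, then $w$ would be a strict ancestor of $z$, because $u\neq t$. This would give $z\subset F$. Hence $z$ and all its children have constant probabilities. Thus $\theta_u$ is constant, and (a) applies. ∎

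## 3. Blocks and block Dirichlet distributions

**Definition 3.1.** Join $s,t\in\mathcal S$ if $U_s^0$ and $U_t^0$ fail to be orthogonal for some $p\in\mathcal M$. The connected components of the resulting graph are the *blocks* of $\mathcal T$. A block is *trivial* if it has one element.

By Lemma 2.1(a), every block meets every tree, and a common stage is joined to no other stage. So the trivial blocks are exactly the common stages. Lemma 4.1 will give a combinatorial way to find all blocks.

**Definition 3.2.** The law of $\mathbf p$ is *block Dirichlet for $\mathcal T$* if, for some $T\in\mathcal T$, the vectors $\boldsymbol\theta_s$, $s\in T$, are independent, and each non-trivial block $c$ has a positive table $a_c$ for which one of the following holds:

- (D) $\boldsymbol\theta_s\sim\operatorname{Dir}(a_c(A),\,A\in s)$ for all $s\in c\cap T$;
- (C) $\boldsymbol\theta_s=(a_c(A)/a_c(E_s),\,A\in s)$ almost surely, for all $s\in c\cap T$.

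The laws of the common stage vectors are unrestricted.

Using (D) with a single table for all stages gives the familiar priors of Heckerman, Geiger and Chickering (1995) and Freeman and Smith (2011).

**Example 3.1.** Take three binary variables, with $X_1$ and $X_2$ independent given $X_3=0$ and no other restriction. This is not a DAG model. It is the model of two trees whose stages are

$$\begin{aligned}T&:\quad X_3;\quad X_1|X_3=0;\quad X_1|X_3=1;\quad X_2|X_3=0;\quad X_2|X_1=k,X_3=1,\\ T'&:\quad X_2;\quad X_3|X_2=k;\quad X_1|X_3=0;\quad X_1|X_2=k,X_3=1,\end{aligned}$$

where $k=0,1$. The only common stage is $X_1|X_3=0$.

## 4. Moments

### 4.1. Balanced weights

To a stage we attach the formal sum of events

$$\partial s=\sum_{A\in s}[A]-[E_s].$$

The sum $\sum_{s\in T}\partial s$ encodes the Horn matrix of Duarte, Marigliano and Sturmfels (2021). For DAGs it is essentially the standard imset of Studený (2005). Call $\lambda:\mathcal S\to\mathbb R$ *balanced* if $\sum_{s\in T}\lambda_s\,\partial s$ is the same for all $T\in\mathcal T$.

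**Lemma 4.1.** *A function on $\mathcal S$ is balanced if and only if it is constant on blocks.*

*Proof.* Let $R_E$ be the orthogonal projection onto $\mathbb R1_E$. The orthogonal projection onto $U_s^0$ is $P_s=\sum_{A\in s}R_A-R_{E_s}$. If $\lambda$ is balanced, the self-adjoint operator $\sum_{s\in T}\lambda_sP_s$ does not depend on $T$. It acts on each $U_s^0$ as the scalar $\lambda_s$. So $\lambda_s\ne\lambda_t$ implies $U_s^0\perp U_t^0$ at every $p$.

Conversely, fix a block $c$ and trees $T,T'$. Put

$$\xi_T(p)=\sum_{s\in c\cap T}\sum_{A\in s}1_A\log\theta_s(A).$$

We work in the coordinates of $T$. By Lemma 2.1(a), $\theta_t$ does not vary with $\theta_s$ when $t\in T'$ and $s\in T$ lie in different blocks. Hence $\xi_T-\xi_{T'}$ depends only on the coordinates in $c$. It also equals $(\log p-\xi_{T'})-(\log p-\xi_T)$, which depends only on the coordinates outside $c$. It is therefore a constant vector.

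Write $\sum_{s\in c\cap T}\partial s-\sum_{s\in c\cap T'}\partial s=\sum_E n_E[E]$. Evaluate $\xi_T-\xi_{T'}$ at $\hat p_r$ and take the dot product with $r$. By (2), the function $\sum_En_E\,r(E)\log r(E)$ is linear in $r$. Differentiating twice in the direction $(1,\dots,1)$ gives $\sum_En_E|E|^2/r(E)=0$. The linear forms $r(E)$ are pairwise non-proportional, so all $n_E$ vanish. Thus the indicator of $c$ is balanced. ∎

In Example 3.1, compare the coefficients of $\mathcal I$, $\{X_3=k\}$, $\{X_2=k\}$, $\{X_1=k,X_3=1\}$ and the cells with $X_3=1$. A balanced function must take a single value on the non-common stages, so these form one block.

### 4.2. The moment formula

By Lemma 4.1, the integers $m_c(E)$ defined by $\sum_{s\in c\cap T}\partial s=\sum_Em_c(E)[E]$ do not depend on $T$. For a non-trivial block $c$, let $(a)_{c,n}$ denote $a(a+1)\cdots(a+n-1)$ in case (D) and $a^n$ in case (C).

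**Theorem 4.2.** *If $\mathbf p$ is block Dirichlet, then for every table $r$ of non-negative integers*

$$\mathbb E\prod_i\mathbf p(i)^{r(i)}=\prod_{s\ \mathrm{common}}\mathbb E\prod_{A\in s}\boldsymbol\theta_s(A)^{r(A)}\ \cdot\prod_{c\ \text{non-trivial}}\ \prod_E\big((a_c(E))_{c,r(E)}\big)^{m_c(E)}.\tag{4}$$

*The description in Definition 3.2 holds for every $T\in\mathcal T$, with the same tables. In particular $\mathbf p$ has parameter independence for $\mathcal T$.*

*Proof.* Formula (4) follows from (1), independence and the Dirichlet moments. Construct a second law from another tree, using the same tables, the same cases (D) or (C), and the same laws for the common stages. Its moments are again (4). Laws with bounded support are determined by their moments, so the two laws coincide. ∎

The class is conjugate for multinomial sampling. After counts $n$ are observed, $a_c$ becomes $a_c+n$ in case (D) and is unchanged in case (C). Each common stage is updated separately.

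## 5. Characterizations by parameter independence

### 5.1. The block Dirichlet

Independence for several trees can imply independences inside a stage which none of the trees displays. We first make these visible.

Let $F$ be an intermediate $s$-event. To *split $s$ at $F$* is to insert the vertex $w\cap F$ below each vertex $w$ of $s$, in every tree containing $s$. This replaces $s$ by the two stages

$$s|F=\{A\in s:A\subset F\},\qquad s/F=\{F\}\cup\{A\in s:A\not\subset F\}.$$

The correspondence $\theta_s\leftrightarrow(\theta_{s|F},\theta_{s/F})$ is a bijection, so the model does not change.

The space $U_s\cap U_t$ is closed under pointwise products. It therefore has a basis of indicators of disjoint events, which we call its *atoms*. We say that $\mathcal T$ is *reduced* if $\dim(U_s\cap U_t)\le1$ for all distinct $s,t\in\mathcal S$.

Consider arrays $(\mu_{s,E})$ indexed by the non-common stages $s$ and the $s$-events $E$, and extended by zero to all other pairs. Such an array is *matched* if, for each $E$, the sum $\sum_{s\in T}\mu_{s,E}$ does not depend on $T$. Let $\mathcal Z$ be the vector space of matched real arrays satisfying

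$$\sum_E\mu_{s,E}1_E=0\quad\text{for every }s.\tag{5}$$

We use two rules.

- **Rule A.** If $s\neq t$ and $U_s\cap U_t$ has atoms $F_1,\dots,F_k$ with $k\ge2$, split $s$ at one of the events $F_1,\dots,F_k,\bigcup_jF_j$ which is intermediate for $s$.
- **Rule B.** If $\mathcal T$ is reduced, $F$ is an intermediate $s$-event and $\mu_{s,F}\ne0$ for some $\mu\in\mathcal Z$, split $s$ at $F$.

A family to which neither rule applies is *resolved*. A resolved family is reduced: if Rule A splits neither $s$ nor $t$, then $s=\{F_1,\dots,F_k\}=t$.

A tree has fewer than $|\mathcal I|$ inner vertices. So applying the rules in any order ends in a resolved family $\mathcal T^*$, which we call a *resolution* of $\mathcal T$. Finding it takes only linear algebra and does not involve the prior. A family of binary trees is already resolved.

**Theorem 5.1.** *Let $\mathcal T$ be any family of equivalent staged trees, let $\mathcal T^*$ be any resolution of it, and let $\mathbf p$ be a random element of $\mathcal M$. The following are equivalent:*

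1. *$\mathbf p$ has parameter independence for $\mathcal T$;*
2. *$\mathbf p$ has parameter independence for $\mathcal T^*$;*
3. *$\mathbf p$ is block Dirichlet for $\mathcal T^*$.*

*When these hold, $\pi=\mathbb E\mathbf p$ belongs to $\mathcal M$, and one can take $a_c=N_c\pi$ with scalars $N_c>0$.*

We prove this in the Appendix.

In Example 3.1 the family is resolved, by Corollary 5.2 below. So the conditional probability of $X_1=1$ given $X_3=0$ can have any law on $(0,1)$. The other five parameters are either all constant, or all beta distributed with one equivalent sample size.

**Example 5.1.** The passage to $\mathcal T^*$ cannot be omitted. Let $\mathcal I=\{1,\dots,5\}$. Let $T$ have inner vertices $12\subset1234\subset\mathcal I$ and let $T'$ have $23\subset1235\subset\mathcal I$, each vertex forming its own stage. This family is reduced. The identity

$$([1]+[2]-[12])+([12]+[3]-[123])=([2]+[3]-[23])+([1]+[23]-[123])$$

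gives an element of $\mathcal Z$. Two applications of Rule B insert $123$ in both trees, which become binary and have two blocks. Parameter independence thus holds exactly when

$$(\mathbf p(1),\mathbf p(2),\mathbf p(3))/\mathbf p(123)\quad\text{and}\quad(\mathbf p(123),\mathbf p(4),\mathbf p(5))$$

are independent and each is Dirichlet or constant. Their parameters are unrelated, so the stage vector of $T$ at $1234$ need not be Dirichlet.

### 5.2. Special cases

#### 5.2.1. Context-specific models

**Corollary 5.2.** *If every stage of $\mathcal T$ has the form (3), then $\mathcal T$ is resolved. Hence parameter independence holds exactly for the laws which are block Dirichlet for $\mathcal T$.*

*Proof.* The events of the stage $s(v,D,k)$ are product sets. Any two of them differ only in the factor $v$, and the remaining factors determine $D$ and $k$. So two distinct $s$-events determine $s$, and $\mathcal T$ is reduced.

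An intermediate $s$-event $F$ has exactly one factor which is neither a point nor a whole state space. It is therefore an event of no other stage. If $s$ is not common, matching with a tree which omits $s$ gives $\mu_{s,F}=0$ for all $\mu\in\mathcal Z$. ∎

#### 5.2.2. DAGs, the $\mathcal P$-Dirichlet and the hyper Dirichlet

Let $\mathcal P$ be any non-empty family of Markov equivalent DAGs on $V$, with $|V|\ge2$. Let $G_{\mathcal P}$ be the undirected graph on $V$ formed by the edges which occur in $\mathcal P$ with both directions. Thus $\mathcal P$ is separating exactly when $G_{\mathcal P}$ has no isolated vertex. For a connected component $K$ of $G_{\mathcal P}$, put

$$D_K=\bigcap_{\mathfrak p\in\mathcal P}\ \bigcap_{v\in K}\mathfrak p_v .$$

For $N=\infty$ we read $\operatorname{Dir}(N\alpha)$ as the point mass at the normalized vector $\alpha$.

**Theorem 5.3.** *Let $\mathbf p$ be a random element of $\mathcal M$ with mean $\pi$, and fix $\mathfrak p\in\mathcal P$. Local and global independence hold for all DAGs in $\mathcal P$ if and only if they hold for $\mathfrak p$ and, for every component $K$ with $|K|\ge2$, there is a function $N_K:\mathcal I_{D_K}\to(0,\infty]$ such that*

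$$\boldsymbol\theta_{s(v,\mathfrak p_v,k)}\sim\operatorname{Dir}\big(N_K(k_{D_K})\,\pi(X_{\mathfrak p_v}=k,\,X_v=l),\ l\in\mathcal I_v\big),\qquad v\in K,\ k\in\mathcal I_{\mathfrak p_v}.\tag{6}$$

*Proof.* By Theorems 4.2 and 5.1 and Corollary 5.2, it suffices to identify the blocks. Given $\lambda:\mathcal S\to\mathbb R$, let $\lambda_v^{\mathfrak p}(i)$ be its value at $s(v,\mathfrak p_v,i_{\mathfrak p_v})$. Consider only the events containing the cell $i$, and write $[W]$ for $[\{X_W=i_W\}]$. We see that $\lambda$ is balanced if and only if, for each $i$,

$$\sum_{v}\lambda_v^{\mathfrak p}(i)\,\big([\mathfrak q_v]-[\mathfrak p_v]\big)\tag{7}$$

does not depend on $\mathfrak p\in\mathcal P$.

Suppose that this holds. In (7), the total coefficient of the sets containing $v$ is $\lambda_v^{\mathfrak p}(i)$, which is therefore a number $\lambda_v(i)$ free of $\mathfrak p$. The total coefficient of the sets containing both ends of an edge $w\to v$ is $\lambda_v(i)$. So $\lambda_v(i)=\lambda_w(i)$ along the edges of $G_{\mathcal P}$. The common value $\lambda_K(i)$ on $K$ is a function of $i_{\mathfrak p_v}$ for each $v\in K$ and each $\mathfrak p$. Hence it is a function of $i_{D_K}$.

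For the converse we use Theorem 2 of Chickering (1995). It states that two Markov equivalent DAGs are connected by successive reversals of the edges on which they differ, each edge $w\to v$ satisfying $\mathfrak p_v=\mathfrak p_w\cup\{w\}$ at the moment it is reversed. Such $v$ and $w$ lie in one component $K$. With $D$ the parent set of $w$ before the reversal, their joint contribution to $\sum_{v\in K}([\mathfrak q_v]-[\mathfrak p_v])$ is $[D\cup\{v,w\}]-[D]$, both before and after. So this sum does not depend on $\mathfrak p$, and every choice of functions $\lambda_K(i_{D_K})$ is balanced.

By Lemma 4.1, the blocks are indexed by the pairs $(K,k)$ with $k\in\mathcal I_{D_K}$. They are trivial exactly when $|K|=1$. ∎

As in MW, call a law *$\mathcal P$-Dirichlet* if its stage vectors are independent and Dirichlet for every DAG in $\mathcal P$.

**Corollary 5.4.** *Consider the laws with parameter independence for $\mathcal P$ in which no stage vector is constant.*

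(a) *They are all $\mathcal P$-Dirichlet if and only if $\mathcal P$ is separating.*

(b) *They all satisfy (6) at every vertex with one constant $N<\infty$ if and only if $G_{\mathcal P}$ is connected. For moral DAGs, this says that the hyper Dirichlet is forced exactly when $G_{\mathcal P}$ is connected.*

(c) *The $\mathcal P$-Dirichlet laws are parametrized bijectively by $\pi\in\mathcal M$ and functions $N_K:\mathcal I_{D_K}\to(0,\infty)$, where $K$ runs over all components. Their family has dimension $\dim\mathcal M+\sum_K|\mathcal I_{D_K}|$. Their Dirichlet hyperparameters for a fixed $\mathfrak p$ form a convex cone.*

*Proof.* The stage vectors of an isolated vertex may have arbitrary laws, which gives (a). If $G_{\mathcal P}$ is connected, then $D_V=\emptyset$ and there is one block, which is non-trivial. Otherwise there are several blocks, and they may be given different sample sizes. This gives (b).

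A Dirichlet law on a common stage can also be written in the form (6). The law constructed from $\pi$ and $(N_K)$ has mean $\pi$, and its hyperparameters then determine $(N_K)$. This gives the parametrization in (c). Together with Theorem 4.2, it shows that the hyperparameter vectors are exactly the vectors $(a_c(A))$ obtained from one positive table for each block. They form a linear image of an orthant. ∎

For Example 4.1 of MW with binary variables, the components are $\{1,2,3,4\}$ and $\{5\}$. Part (c) gives dimension $11+1+4=16$, which agrees with their count. When $\mathcal P$ is a whole equivalence class, the laws in (c) are of the kind assigned to chain components by Castelletti and Peluso (2021).

MW present the $\mathcal P$-Dirichlet laws as a finite union of families defined by linear constraints (their Theorem 4.3). In their Section 4.2.1 they leave open whether one of these families contains all the others. A convex set covered by finitely many linear subspaces lies in one of them, so (c) gives a positive answer.

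#### 5.2.3. Neutrality and the classical Dirichlet distribution

Call $F\subset\mathcal I$ *non-trivial* if $1<|F|<|\mathcal I|$. A positive random probability vector $\mathbf p$ is *neutral at $F$* if $(\mathbf p(i)/\mathbf p(F))_{i\in F}$ is independent of $(\mathbf p(i))_{i\notin F}$. Neutrality with respect to a partition amounts to neutrality at each of its classes, so the next result covers any number of partitions.

**Corollary 5.5.** *Let $\mathcal F$ be a non-empty family of non-trivial sets. Neutrality at all $F\in\mathcal F$ forces $\mathbf p$ to be Dirichlet or constant if and only if every non-trivial set overlaps a member of $\mathcal F$.*

*Proof.* Neutrality at $F$ is parameter independence for the tree with inner vertices $F$ and $\mathcal I$. In a resolution of the family of these trees, each stage is a single vertex.

Assume the overlap condition. Suppose that, in one of the resolved trees, an inner vertex $H$ lies in a block $c$ which does not contain its parent. Then $m_c(H)=-1$, so $H$ is a vertex of every resolved tree. Hence $H$ overlaps no $F\in\mathcal F$, a contradiction. There is thus only one block, it is non-trivial, and $\sum_Em_c(E)[E]=\sum_i[\{i\}]-[\mathcal I]$. By (4), $\mathbf p$ is Dirichlet or constant.

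Conversely, let a non-trivial $H$ overlap no member of $\mathcal F$. Take $\mathbf p(\cdot\,|H)$ and $(\mathbf p(H);\ \mathbf p(i),\,i\notin H)$ independent and uniform on their simplices. By neutrality of the Dirichlet, $\mathbf p$ is neutral at every set which is contained in $H$, contains $H$ or is disjoint from $H$. It is not Dirichlet, since the total parameter of $H$ would have to equal both $|H|$ and $1$. ∎

## 6. Conclusion

For a family of equivalent staged trees, a prior with parameter independence is specified by three things: its mean, one equivalent sample size (possibly infinite) for each non-trivial block of a resolution, and the laws of the common stage vectors of that resolution. For DAGs, only the set of edges whose direction varies matters. Our proof uses positivity and square-freeness, and we make no claim about trees in which a path meets a stage more than once.

## References

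1. Bobecka, K., Wesołowski, J., Moments approach to characterizations of Dirichlet tables through neutralities. *Publ. Math. Debrecen* **74** (2009), 321–339.
2. Castelletti, F., Peluso, S., Equivalence class selection of categorical graphical models. arXiv:2102.06437 (2021).
3. Chickering, D. M., A transformational characterization of equivalent Bayesian network structures. *Proc. 11th Conf. Uncertainty in Artificial Intelligence* (1995), 87–98.
4. Danielewska, I., Kołodziejek, B., Wesołowski, J., Zeng, X., Graphical negative multinomial and multinomial models with Dirichlet-type priors. arXiv:2301.06058 (2023).
5. Dawid, A. P., Lauritzen, S. L., Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* **21** (1993), 1272–1317.
6. Diaconis, P., Shahshahani, M., On nonlinear functions of linear combinations. *SIAM J. Sci. Statist. Comput.* **5** (1984), 175–191.
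7. Duarte, E., Marigliano, O., Sturmfels, B., Discrete statistical models with rational maximum likelihood estimator. *Bernoulli* **27** (2021), 135–154.
8. Freeman, G., Smith, J. Q., Bayesian MAP model selection of chain event graphs. *J. Multivariate Anal.* **102** (2011), 1152–1165.
9. Geiger, D., Heckerman, D., A characterization of the Dirichlet distribution through global and local parameter independence. *Ann. Statist.* **25** (1997), 1344–1369.
10. Görgen, C., Smith, J. Q., Equivalence classes of staged trees. *Bernoulli* **24** (2018), 2676–2692.
11. Heckerman, D., Geiger, D., Chickering, D. M., Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learn.* **20** (1995), 197–243.
12. Hughes, C., Strong, P., Shenvi, A., Score equivalence for staged trees. arXiv:2206.15322 (2022).
13. Kagan, A. M., Linnik, Yu. V., Rao, C. R., *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
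14. Massam, H., Wesołowski, J., A new prior for discrete DAG models with a restricted set of directions. *Ann. Statist.* **44** (2016), 1010–1037; arXiv:1412.0972.
15. Poudevigne, R., Random walk in random environment and their time-reversed counterpart. arXiv:1911.02183 (2019).
16. Rusakov, D., Geiger, D., On parameter priors for discrete DAG models. *Proc. 8th Int. Workshop on Artificial Intelligence and Statistics*, PMLR **R3** (2001), 259–264.
17. Sakowicz, A., Wesołowski, J., Dirichlet distribution through neutralities with respect to two partitions. *J. Multivariate Anal.* **129** (2014), 1–15.
18. Studený, M., *Probabilistic Conditional Independence Structures*. Springer, 2005.
19. Zabell, S. L., W. E. Johnson's "sufficientness" postulate. *Ann. Statist.* **10** (1982), 1091–1099.

## 7. Appendix

We first show that each of the two rules preserves parameter independence. We then identify the law for a resolved family.

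### 7.1. Posterior means

Assume parameter independence for $\mathcal T$. For $r\in[0,\infty)^{\mathcal I}$ write $\mathbf p^r=\prod_i\mathbf p(i)^{r(i)}$ and

$$\phi_s(r)=\log\mathbb E\prod_{A\in s}\boldsymbol\theta_s(A)^{r(A)}.$$

This function is continuous on the closed orthant and smooth on the open one, where all derivatives will be taken. It is non-positive. Restricting the expectation to a set of positive probability on which $\min_A\boldsymbol\theta_s(A)\ge\delta>0$ shows that

$$|\phi_s(r)|\le C(1+r(\mathcal I)).\tag{8}$$

By (1) and independence,

$$\sum_{s\in T}\phi_s(r)=\log\mathbb E\,\mathbf p^r\qquad\text{for every }T\in\mathcal T.\tag{9}$$

Let $e_i$ denote a coordinate vector. The posterior mean of $\boldsymbol\theta_s(A)$ is

$$\hat\theta_s(A)=\exp\big(\phi_s(r+e_i)-\phi_s(r)\big),\qquad i\in A.$$

It depends on $r$ only through $x=(r(B))_{B\in s}$. We write $\hat\theta_s(A;x)$ when the argument matters, and extend the notation additively to $s$-events.

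By (9), the posterior mean $\pi_r(i)=\mathbb E[\mathbf p(i)\mathbf p^r]/\mathbb E\,\mathbf p^r$ has the form (1) in every tree, with stage vectors $\hat\theta_s$. In particular $\pi_r\in\mathcal M$.

Define the linear map $J_rg=\sum_ig(i)\nabla\pi_r(i)$, where $\nabla$ is the ordinary gradient in $r$. Take $p=\pi_r$ in Section 2.2. For $s$-events $A,B$ we get

$$J_rg_{A,B}=\nabla\log\frac{\hat\theta_s(A)}{\hat\theta_s(B)}\in U_s,\qquad\text{and hence}\qquad J_rU_s^0\subset U_s\quad(s\in\mathcal S).\tag{10}$$

**Lemma 7.1.** *Let $F$ be an intermediate $s$-event. Suppose that for all parts $A,A'\subset F$ and integer $x\ge0$, the ratio $\hat\theta_s(A;x)/\hat\theta_s(A';x)$ depends only on $(x_B)_{B\subset F}$. Then splitting $s$ at $F$ preserves parameter independence.*

*Proof.* We must show that $\eta=\boldsymbol\theta_{s|F}$ is independent of $\zeta=(\boldsymbol\theta_s(B))_{B\not\subset F}$. Put $S=\boldsymbol\theta_s(F)=1-\sum_B\zeta_B$. For integer multi-indices $y,z$ let

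$$f(y,z)=\mathbb E[S^{|y|}\eta^y\zeta^z],$$

where $|y|$ is the sum of the entries of $y$.

The hypothesis says that $f(y,z)/f(y,0)$ does not change when a unit is moved between two entries of $y$. So it depends only on $n=|y|$ and $z$. Summing $f(y,z)$ and $f(y,0)$ over $|y|=n$ with multinomial coefficients shows that it equals $\mathbb E[S^n\zeta^z]/\mathbb ES^n$.

With $c_y=f(y,0)/\mathbb ES^n$, we obtain $\mathbb E[S^n\zeta^z(\eta^y-c_y)]=0$ for all $z$. Since $\zeta$ is bounded and $S$ is a positive function of $\zeta$, it follows that $\mathbb E[\eta^y|\zeta]=c_y$. This holds for all $y$, and $\eta$ is bounded, so $\eta$ and $\zeta$ are independent. ∎

### 7.2. Rule A

**Lemma 7.2.** *Rule A preserves parameter independence.*

*Proof.* Let $F_1,\dots,F_k$, $k\ge2$, be the atoms of $U_s\cap U_t$. Let $F$ be their union and let $T'$ be a tree containing $t$.

By (10), applied to both $s$ and $t$, the gradient of $\log(\pi_r(F_l)/\pi_r(F))$ lies in $U_s\cap U_t$. Hence

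$$\hat\theta_s(F_l;x)/\hat\theta_s(F;x)\quad\text{depends only on the totals }x(F_1),\dots,x(F_k).\tag{11}$$

Here and below, such statements extend to the closed orthant by continuity.

Fix $j$ and parts $A,A'\subset F_j$ of $s$. Put $\rho(x)=\hat\theta_s(A;x)/\hat\theta_s(A';x)$ and $g=g_{A,A'}$, at $p=\pi_r$. The event $F_j$ is proper for $t$. By Lemma 2.1(a) and (c), $g$ lies in the sum of $U_t^0$ and the spaces $U_u^0$ with $u\in T'$, $E_u\subset F_j$. By (10), $J_rg$ is then the sum of an element of $U_t$ and a function supported in $F_j$. It also belongs to $U_s$. Consequently

$$1_{\mathcal I\setminus F_j}\nabla\log\rho\in U_s\cap U_t .$$

So $\rho$ depends only on $(x_B)_{B\subset F_j}$ and on the totals $x(F_l)$, $l\ne j$.

We now remove the dependence on these totals. Since posterior means are ratios of moments, every $B\in s$ satisfies

$$\frac{\rho(x+e_B)}{\rho(x)}=\frac{\hat\theta_s(B;x+e_A)}{\hat\theta_s(B;x+e_{A'})}.\tag{12}$$

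For $B\not\subset F$ the left side is $1$. Taking complements, $\hat\theta_s(F;\cdot)$ has the same value at $x+e_A$ and at $x+e_{A'}$. By (11), so does $\hat\theta_s(F_l;\cdot)$. For $l\neq j$, the left side of (12) is the same for all $B\subset F_l$. Clearing the denominator on the right and summing over these $B$ shows that it equals $1$.

Thus, on integer points, $\rho$ depends only on $(x_B)_{B\subset F_j}$. This is the hypothesis of Lemma 7.1 for $F_j$. It holds for every $j$, and together with (11) it gives the hypothesis for $F$. ∎

### 7.3. Auxiliary results on reduced families

The next two lemmas do not involve the prior.

**Lemma 7.3.** *Let $\mathcal T$ be reduced, let $T,T'\in\mathcal T$ and $s\in T\setminus T'$, and let $E$ be an $s$-event. Let $W_E$ be the sum of $\mathbb R1_E$ and all the spaces $U_u$ with $u\in(T\cup T')\setminus\{s\}$ and $1_E\in U_u$. Then $U_s\cap W_E=\mathbb R1_E$.*

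*Proof.* Fix $p\in\mathcal M$, and consider only the stages $u\in T\cup T'$ with $1_E\in U_u$. Write

$$U_u=\mathbb R1_E\oplus U_u^{\rm in}\oplus U_u^{\rm out},$$

where $U_u^{\rm in}$ consists of the elements of $U_u^0$ supported in $E$, and $U_u^{\rm out}$ of the elements of $U_u$ vanishing on $E$. The three summands come from one orthogonal decomposition of $\mathbb R^{\mathcal I}$, the same for all $u$. It is therefore enough to prove

$$U_s^{\rm out}\cap\sum_{u\ne s}U_u^{\rm out}=0,\qquad U_s^{\rm in}\cap\sum_{u\ne s}U_u^{\rm in}=0.\tag{13}$$

Because $\mathcal T$ is reduced, $U_s\cap U_u=\mathbb R1_E$ for each single $u\neq s$.

If $U_s^{\rm out}\ne0$, then $E$ is proper for $s$. By Lemma 2.1(b), at most one other $U_u^{\rm out}$ is non-zero. This proves the first equality in (13).

For the second, we claim that the inner space of a stage of one tree is orthogonal to all but at most one of the inner spaces of the other tree. Let $t\ne t'$ belong to one tree, and let $a\in U_t^{\rm in}$, $b\in U_{t'}^{\rm in}$. For any $q\in\mathcal M$, the functions $1_E(a-\mathbb E_q[a|E])$ and $1_E(b-\mathbb E_q[b|E])$ are orthogonal at $q$, by Lemma 2.1(a). That is,

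$$q(E)\,\mathbb E_q[ab]=\mathbb E_q[a]\,\mathbb E_q[b].$$

Take $q=p(1+\epsilon g)$ with $g\in U_u^{\rm in}$, where $u$ belongs to the other tree. The left side is affine in $\epsilon$, since $q(E)=p(E)$. The right side is $\epsilon^2\langle g,a\rangle\langle g,b\rangle$. So the product of the linear forms $\langle\cdot,a\rangle$ and $\langle\cdot,b\rangle$ vanishes on $U_u^{\rm in}$, and one of them vanishes there identically. As $a$ and $b$ were arbitrary, the claim follows.

Inner spaces of different stages of one tree are orthogonal. If $U_s^{\rm in}$ is orthogonal to all inner spaces of $T'$, the second equality in (13) is immediate. Otherwise it is non-orthogonal to exactly one $U_t^{\rm in}$, $t\in T'$. By the claim, $U_s^{\rm in}+U_t^{\rm in}$ is orthogonal to all remaining inner spaces. The second intersection in (13) then equals $U_s^{\rm in}\cap U_t^{\rm in}=0$. ∎

**Lemma 7.4.** *If $\mathcal T$ is reduced, $\mu\in\mathcal Z$, and $B,C$ are overlapping $s$-events, then $\mu_{s,B}\mu_{s,C}=0$.*

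*Proof.* We may assume that $s\in T\setminus T'$ for some $T,T'\in\mathcal T$. For $p\in\mathcal M$ put $L_u=\sum_E\mu_{u,E}R_E$, with $R_E$ as in Lemma 4.1. This operator is self-adjoint, has range in $U_u$, and annihilates constants by (5). Its range therefore lies in $U_u^0$. So $L_uL_{u'}=0$ for distinct stages of one tree.

Since $\mu$ is matched, $\sum_{u\in T}L_u=\sum_{u\in T'}L_u$. Squaring and taking traces gives

$$\sum_{u\in T}\operatorname{tr}L_u^2=\sum_{u\in T'}\operatorname{tr}L_u^2 .$$

Now $\operatorname{tr}(R_ER_{E'})=p(E\cap E')^2/(p(E)p(E'))$. Taking $p=\hat p_r$ and using (2), we obtain the identity of rational functions

$$\sum_{E,E'}w_{E,E'}\frac{r(E\cap E')^2}{r(E)r(E')}=0,\qquad w_{E,E'}=\sum_{u\in T}\mu_{u,E}\mu_{u,E'}-\sum_{u\in T'}\mu_{u,E}\mu_{u,E'}.\tag{14}$$

As $B$ and $C$ overlap, $a1_B+b1_C$ takes each of the values $a$, $b$ and $a+b$. So $B$ and $C$ are the only events whose indicators lie in the span of $1_B$ and $1_C$. There is thus a real table $r_0$ with $r_0(B)=r_0(C)=0$ and $r_0(E)\neq0$ for every other event $E$.

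Multiply (14) by $r(B)r(C)$ and let $r\to r_0$. The terms of (14) with $E=E'$ are constants, so only the pairs $(B,C)$ and $(C,B)$ survive. We get $2w_{B,C}\,r_0(B\cap C)^2=0$, hence $w_{B,C}=0$. Since $\mathcal T$ is reduced, $s$ is the only stage having both $B$ and $C$ as events. Therefore $w_{B,C}=\mu_{s,B}\mu_{s,C}$. ∎

### 7.4. The functional equation and Rule B

**Lemma 7.5.** *Let $\mathcal T$ be reduced and let $\mathbf p$ have parameter independence for $\mathcal T$. There are smooth functions $h_{s,E}$ on $(0,\infty)$, indexed by the non-common stages $s$ and the $s$-events $E$, such that for every positive table $r$*

$$\nabla\log\hat\theta_s(A)=\sum_{E\supset A}h_{s,E}(r(E))\,1_E,\qquad A\in s,\tag{15}$$

*and the array $\mu_{s,E}(r)=\pi_r(E)\,h_{s,E}(r(E))$ belongs to $\mathcal Z$.*

*Proof.* Let $(H_m)$ be the statement that there is a matched array of smooth functions $\gamma_{s,E}$ on $(0,\infty)$ with

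$$D^m\phi_s(r)=\sum_E\gamma_{s,E}(r(E))\,1_E^{\otimes m}\qquad\text{for all non-common }s.$$

We prove $(H_m)$ for large $m$ in part (a), descend to $m=2$ in part (b), and conclude in part (c).

**(a)** Let $s\in T\setminus T'$. By (9), $\phi_s$ is a linear combination of the $\phi_u$ with $u\in(T\cup T')\setminus\{s\}$.

Regard a direction $d\in\mathbb R^{\mathcal I}$ as a linear form through the ordinary dot product. Then $\partial_d\phi_u$ depends only on the restriction of $d$ to $U_u$, and is zero if this restriction is zero. In particular $D^m\phi_s(r)$ defines a linear functional $\Phi$ on homogeneous polynomials of degree $m$ on $U_s$, by

$$\Phi(\ell_1\cdots\ell_m)=\partial_{d_1}\cdots\partial_{d_m}\phi_s(r),$$

where $d_j$ is any extension of the linear form $\ell_j$.

Consider a product which contains, for each $s$-event $E$, a factor $\ell_E$ with $\ell_E(1_E)=0$, and which has at least $|T|+|T'|$ further factors. By Lemma 7.3, $\ell_E$ has an extension vanishing on $W_E$. Differentiation in this direction annihilates every $\phi_u$, $u\ne s$, with $1_E\in U_u$. Each remaining $u\neq s$ satisfies $U_u\cap U_s=0$, since a non-zero intersection contains the indicator of an $s$-event. For each such $u$, extend one of the further factors so that it vanishes on $U_u$. All $\phi_u$ with $u\neq s$ are now annihilated, so $\Phi$ vanishes on the product.

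Let $I_E$ be the ideal of polynomials on $U_s$ vanishing on the line $\mathbb R1_E$. We have shown that, for large $m$, $\Phi$ vanishes on the degree $m$ part of $\prod_EI_E$.

The product and the intersection of the ideals $I_1,\dots,I_n$ of distinct lines agree in all large degrees. Indeed, let $\mathfrak m$ be the ideal of the origin. We have $\mathfrak m^{j-1}\subset I_1\cdots I_{j-1}+I_j$, and $(I+I')(I\cap I')\subset II'$ for any two ideals. By induction, $\mathfrak m^a\bigcap_jI_j\subset\prod_jI_j$ for some $a$. The assertion follows because the intersection is finitely generated.

Thus $\Phi$ vanishes on all forms of degree $m$ which vanish at every $1_E$. It is therefore a linear combination of evaluations at these points:

$$D^m\phi_s(r)=\sum_E\gamma^m_{s,E}(r)\,1_E^{\otimes m}.$$

For large $m$ the tensors $1_E^{\otimes m}$, taken over all events, are linearly independent. So the coefficients are unique and smooth. They are matched, by (9) after the common stages are cancelled. Comparing orders $m$ and $m+1$ gives $\nabla\gamma^m_{s,E}=\gamma^{m+1}_{s,E}1_E$. Hence $\gamma^m_{s,E}$ is a function of $r(E)$, and $(H_m)$ holds.

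**(b)** Assume $(H_{m+1})$ with $m\ge2$, and put $\Gamma_{s,E}(y)=\int_1^y\gamma_{s,E}$. This array is matched, and the tensor

$$C_s=D^m\phi_s(r)-\sum_E\Gamma_{s,E}(r(E))\,1_E^{\otimes m}\tag{16}$$

does not depend on $r$. Let $\chi$ be a smooth function with integral $1$ and compact support in the open orthant. Integration by parts and (8) give, as $\tau\to\infty$,

$$\int(D^m\phi_s)(\tau r)\chi(r)\,dr=(-\tau)^{-m}\int\phi_s(\tau r)\,D^m\chi(r)\,dr=O(\tau^{1-m})\to0 .$$

Replace $r$ by $\tau r$ in (16) and integrate against $\chi$. This exhibits $(C_s)_s$ as a limit of families $(\sum_Eb_{s,E}1_E^{\otimes m})_s$ with $b$ a matched real array. Such families form a finite-dimensional vector space, so $(C_s)_s$ is one of them. Adding the corresponding constants $b_{s,E}$ to $\Gamma_{s,E}$ proves $(H_m)$.

**(c)** Take $\gamma$ from $(H_2)$ and put $h_{s,E}(y)=\int_y^{y+1}\gamma_{s,E}$. For $i\in A$,

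$$\nabla\log\hat\theta_s(A)=\int_0^1D^2\phi_s(r+\tau e_i)\,e_i\,d\tau,$$

which is (15). The array $\mu(r)$ is matched because $h$ is. Finally, by (15),

$$\sum_E\mu_{s,E}(r)1_E=\sum_{A\in s}\pi_r(A)\nabla\log\hat\theta_s(A)=\pi_r(E_s)\,\nabla\sum_{A\in s}\hat\theta_s(A)=0 .$$

So $\mu(r)\in\mathcal Z$. ∎

**Lemma 7.6.** *Rule B preserves parameter independence.*

*Proof.* Suppose that the linear form $\mu\mapsto\mu_{s,F}$ is not zero on $\mathcal Z$. By Lemma 7.4, $\mu_{s,E}$ vanishes on all of $\mathcal Z$ whenever $E$ overlaps $F$. By Lemma 7.5, $h_{s,E}=0$ for these $E$.

Let $A,A'\subset F$ be parts of $s$. By (15), $\nabla\log(\hat\theta_s(A)/\hat\theta_s(A'))$ is a combination of indicators $1_E$, where $E$ contains exactly one of $A,A'$ and does not overlap $F$. Each such $E$ is contained in $F$. So Lemma 7.1 applies. ∎

### 7.5. Proof of Theorem 5.1

Statement 3 implies statement 2 by Theorem 4.2. Statement 2 implies statement 1, because the stage vectors of an original tree are functions of disjoint groups of stage vectors of its refinement. Statement 1 implies statement 2 by Lemmas 7.2 and 7.6.

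It remains to deduce statement 3 from statement 2. Apply Lemma 7.5 to $\mathcal T^*$ and fix a non-common stage $s$. Since Rule B does not apply, $h_{s,E}=0$ for all intermediate $E$. Write $h_A=h_{s,A}$ and $\kappa_s=-h_{s,E_s}$. Condition (5) for $\mu(r)$ becomes

$$\hat\theta_s(A;x)\,h_A(x_A)=\kappa_s(|x|),\qquad A\in s,\ x\in(0,\infty)^s.\tag{17}$$

*Case 1: $\kappa_s(y_0)=0$ for some $y_0>0$.* By (17), $h_A$ vanishes on $(0,y_0)$. Every $y>0$ equals $|x|$ for some $x$ with $x_A<y_0$. So $\kappa_s$ vanishes identically, and then so does every $h_A$. By (15), $\hat\theta_s$ is constant. The moments of $\boldsymbol\theta_s$ are those of a point mass, so $\boldsymbol\theta_s$ is almost surely constant.

*Case 2: $\kappa_s$ has no zero.* Then no $h_A$ has a zero, and (17) gives

$$\sum_{A\in s}\frac1{h_A(x_A)}=\frac1{\kappa_s(|x|)}.$$

Differentiating, we get $(1/h_A)'(x_A)=(1/h_B)'(x_B)$ for $A\ne B$ and all $x_A,x_B>0$. These derivatives are therefore one constant $b$, and $1/h_A(x_A)=\alpha_A+bx_A$. With $\alpha_s=\sum_A\alpha_A$,

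$$\kappa_s(y)=\frac1{\alpha_s+by},\qquad\hat\theta_s(A;x)=\frac{\alpha_A+bx_A}{\alpha_s+b|x|}.$$

For $B\neq A$, this formula gives $\partial\log\hat\theta_s(A)/\partial x_B=-b\kappa_s$, while (15) gives $-\kappa_s$. Hence $b=1$.

Since $\alpha_A+x_A\neq0$ for all $x_A>0$, we have $\alpha_A\ge0$. Since $\hat\theta_s(A;x)$ stays positive at $x_A=0$, we have $\alpha_A>0$. By continuity the formula for $\hat\theta_s$ holds for all $x\geq0$. The successive ratios of moments of $\boldsymbol\theta_s$ are thus those of $\operatorname{Dir}(\alpha_A,\,A\in s)$, and this is its law.

Finally we relate different stages. Put $\lambda_s(r)=\pi_r(E_s)\,\kappa_s(r(E_s))$ for non-common $s$, and $\lambda_s(r)=0$ for common $s$. By (17),

$$\sum_E\mu_{s,E}(r)[E]=\lambda_s(r)\,\partial s .$$

Since $\mu(r)$ is matched, $\lambda(r)$ is balanced. By Lemma 4.1 it is constant on each block. So the stages of a non-trivial block $c$ all fall under the same case.

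Let $\pi=\pi_0=\mathbb E\mathbf p$, which lies in $\mathcal M$ by Section 7.1. In Case 1, condition (C) holds with $a_c=\pi$. In Case 2, letting $r\to0$ shows that $\alpha_s/\pi(E_s)$ has the same value $N_c$ for all $s\in c$. Then

$$\alpha_A=\alpha_s\,\hat\theta_s(A;0)=N_c\,\pi(A),\qquad A\in s\in c,$$

which is condition (D) with $a_c=N_c\pi$. ∎
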